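# Piecewise linear isotonic estimators: the exact gain from joining midpoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanke and Bosq (2021) showed that joining the midpoints of the sample quantile function lowers its mean integrated squared error (MISE) by a second order term. They asked what becomes of this construction for conditional quantiles and censored data. We study it for the isotonic estimator of an increasing conditional mean or quantile, including the current status model, and find a gain of first order. We assume a $C^1$ target with positive derivative, a regular design, and independent responses with exponential moments and continuous or (for the mean) integer-valued laws. Interpolation at a fraction $p$ of each step multiplies the asymptotic MISE by
$$\rho(p)=\frac{19-\kappa+2(4+\kappa)(2p-1)^2}{27},$$
where $\kappa\approx1.65$ is given explicitly by the Airy function. This holds for the inverse of the target and, after a correction at both ends, for the target itself. The midpoint is the unique best choice of $p$ and removes more than one third of the risk, while $p=0$ and $p=1$ increase it.

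## 1. Introduction

If $Y_1,\dots,Y_n$ are independent responses observed at points $x_1<\dots<x_n$, and if the mean or a given quantile of $Y_i$ is an increasing function $F(x_i)$, the usual estimator without smoothing parameter is the isotonic regression $F_n$. An important example is current status censoring, where a lifetime $T_i$ is seen only through $Y_i=\mathbb I_{\{T_i\le x_i\}}$. There, $F_n$ is the maximum likelihood estimator of the distribution function, and $F_n^{-1}$ plays the role of the sample quantile function. Both are step functions.

For a directly observed sample, Blanke and Bosq (2018) interpolated the empirical distribution function at a fraction $p$ of each step and found $p=\frac12$ to be best. Blanke and Bosq (2021) then treated the midpoint rule of Hazen (1914) for quantiles. For a positive $C^1$ density $f$ on $[0,1]$, it lowers the MISE by about $\frac1{4n^2}\int 1/f$. As the MISE is of order $n^{-1}$, the relative gain vanishes. Their article ends by asking how such estimators could be defined for conditional quantiles or under censoring, and whether they would compete with the usual ones.

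We answer this question in the monotone models above. For a $C^1$ target with positive derivative, and under the conditions of Section 2.1 on the design and the responses, we obtain the limit law and the exact asymptotic risk of the polygonal estimators. At the midpoint, the risk is multiplied by a constant $\rho(\frac12)\approx0.643$ that is the same in all these models. To reach the same MISE, the step estimator needs about $1.94$ times as many observations.

The limit law of $F_n$ goes back to Brunk (1970), and its integrated errors are treated in Durot (2007). The limiting step process was described by Groeneboom (1989), and its number of steps was studied by Meyer and Woodroofe (2000) and Groeneboom (2011). The same process appears in Burgers turbulence (Frachebourg and Martin, 2000; Menon and Srinivasan, 2010). For twice differentiable $F$, kernel smoothing improves the rate of $F_n$ at the price of a bandwidth (Mammen, 1991). The midpoint polygon itself is not new. It is essentially the centered isotonic regression of Oron and Flournoy (2017), who gave a conditional bias argument and found large gains in simulations with a few design points. Other interpolations are proposed in Kuosmanen et al. (2026). To our knowledge, neither the cube root limit law of the midpoint polygon nor its asymptotic risk has been obtained before.

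There are two difficulties. First, a single very short step changes the polygon at first order, so that the usual convergence of $F_n$ is not enough. Second, the limiting risk involves the joint law of two consecutive steps. We exclude short steps by a lemma on the minimum of a random walk, and we show that all the required joint moments are affine functions of one constant.

Section 2 defines the estimators and gives the main result, Theorem 2.4. Section 3 discusses its scope. The technical proofs are in the appendix.

## 2. The piecewise linear isotonic estimators

### 2.1. Definition

The $Y_i$ are independent and $Y_i$ has law $P_{x_i}$, where $(P_x)_{x\in[0,1]}$ is a fixed family and the design may depend on $n$. We set $x_0=0$ and $x_{n+1}=1$. The following assumptions hold throughout.

**(A1)** $F$ is $C^1$ on $[0,1]$ and $f=F'$ is positive.

**(A2)** We have $0<x_1<\dots<x_n\le1$ and $\max_{0\le i\le n}(x_{i+1}-x_i)=\mathcal O(n^{-1}\log n)$. For some continuous positive density $g$ on $[0,1]$,
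$$\max_i\Big|\int_0^{x_i}g-\frac in\Big|=o(n^{-1/3}).$$

**(A3)** $\sup_x\int e^{\eta|y|}P_x(\mathrm dy)<\infty$ for some $\eta>0$, and one of the following holds.

- **(M)** $F(x)$ is the mean of $P_x$, the map $x\mapsto P_x$ is weakly continuous, and the variance $\sigma^2(x)$ is positive on $]0,1[$. The $P_x$ are all atomless or all carried by $\mathbb Z$. We set $\psi(y,s)=y-s$.
- **(Q)** $P_x$ has a bounded, jointly continuous density $q(x,y)$, $F(x)$ is its quantile of order $\alpha\in]0,1[$, and $q(x,F(x))>0$ on $[0,1]$. We set $\sigma^2(x)=\alpha(1-\alpha)/q^2(x,F(x))$ and $\psi(y,s)=\alpha-\mathbb I_{\{y\le s\}}$.

Condition (A2) holds for $x_i=i/n$. It also holds almost surely for an ordered sample from $g$, and the risks are then conditional on the design. Current status data fall under (M), with $\sigma^2=F(1-F)$.

We call $x\in]0,1[$ *regular* unless the responses are integer-valued and $F(x)$ is rational. All but countably many points are regular.

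Let $S_k(s)=\sum_{i\le k}\psi(Y_i,s)$ for $0\le k\le n$, and let $I(s)$ be the last index at which $S_k(s)$ is minimal. Since $\psi$ is nonincreasing and right-continuous in $s$, the function $I$ is nondecreasing and right-continuous, and goes from $0$ to $n$. Denote its jump points by $s_1<s_2<\cdots$, and put $t_0=0$, $t_k=x_{I(s_k)}$. The isotonic estimators are
$$F_n^{-1}(s)=x_{I(s)},\qquad F_n(x)=s_k\quad\text{for }x\in]t_{k-1},t_k],$$
the extreme values of $F_n$ being extended to $0$ and $1$. Thus $F_n(x_i)\le s$ if and only if $I(s)\ge i$. This is the least squares fit in case (M) and the smallest isotonic quantile fit in case (Q); see e.g. Jordan et al. (2019).

**Definition 2.1.** *Let $p\in[0,1]$ and $c_k=t_{k-1}+p(t_k-t_{k-1})$.*

*1) $G_{n,p}$ is the polygon through the points $(c_k,s_k)$, and $G_{n,p}^{-1}$ is the polygon through the points $(s_k,c_k)$. Both are constant beyond their extreme nodes.*

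*2) The end-corrected estimator is*
$$\tilde G_{n,p}(x)=\operatorname{median}\Big\{\frac1x\int_0^xF_n,\ G_{n,p}(x),\ \frac1{1-x}\int_x^1F_n\Big\}.$$

The three functions are continuous and nondecreasing, and none involves a smoothing parameter. The correction prevents the unreliable first and last values of $F_n$ from being spread over a long neighbouring step.

### 2.2. First properties

We write $e_n(x)$ for any of the five errors
$$F_n(x)-F(x),\quad G_{n,p}(x)-F(x),\quad \tilde G_{n,p}(x)-F(x),\quad F_n^{-1}(F(x))-x,\quad G_{n,p}^{-1}(F(x))-x.\tag{1}$$

**Proposition 2.2.** *Let $\delta_n=n^{-1/4}$.*

*(a) For every $j\ge1$, $\mathbb E|e_n(x)|^j=\mathcal O(n^{-j/3})$ uniformly on $[\delta_n,1-\delta_n]$.*

*(b) For each error in (1) other than the second, the integral of $\mathbb E\,e_n^2$ over $[0,\delta_n]\cup[1-\delta_n,1]$ is $o(n^{-2/3})$.*

To describe the limit, let $W$ be a standard two-sided Brownian motion, and let $U(a)$ be the last minimiser in $t$ of
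$$Z(t,a)=W(t)+\frac{t^2}2-at.$$
The process $U$ is nondecreasing and piecewise constant, with finitely many jumps on bounded intervals, and $U(a)-a$ is stationary (Groeneboom, 1989, 2011). Let $\Gamma(t)=\inf\{a:U(a)\ge t\}$, and let $\Gamma_p$ be the polygon built from the steps of $\Gamma$ as in Definition 2.1. By stationarity, $\Gamma(0)$ has the law of $-U(0)$. We set
$$r=\mathbb E\,U(0)^2\approx0.6641,\qquad b_n(x)=\Big(\frac{\sigma^2(x)}{n\,g(x)f^2(x)}\Big)^{1/3}.$$

**Proposition 2.3.** *Let $x$ be regular. Divide the first three errors in (1) by $f(x)b_n(x)$ and the last two by $b_n(x)$. They converge in law to $\Gamma(0)$, $\Gamma_p(0)$, $\Gamma_p(0)$, $U(0)$ and $\Gamma_p^{-1}(0)$ respectively. The normalised errors at two distinct regular points are asymptotically independent.*

Both propositions are proved in the appendix.

### 2.3. Mean integrated squared error

Let $\mathrm{Ai}$ be the Airy function. With integrals taken along the imaginary axis and a continuous branch of the logarithm, define
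$$\kappa=18\left(\frac{\int z\,\mathrm{Ai}(z)^{-2}\log \mathrm{Ai}(z)\,\mathrm dz}{\int z\,\mathrm{Ai}(z)^{-2}\,\mathrm dz}-\frac{\int \mathrm{Ai}(z)^{-2}\log \mathrm{Ai}(z)\,\mathrm dz}{\int \mathrm{Ai}(z)^{-2}\,\mathrm dz}\right).\tag{2}$$

**Theorem 2.4.** *Assume (A1)–(A3), let $p\in[0,1]$, and set*
$$\rho(p)=\frac{19-\kappa+2(4+\kappa)(2p-1)^2}{27}.$$

*1) At every regular point $x$,*
$$\lim_{n\to\infty}\frac{\mathbb E\,(G_{n,p}(x)-F(x))^2}{\mathbb E\,(F_n(x)-F(x))^2}=\lim_{n\to\infty}\frac{\mathbb E\,(G^{-1}_{n,p}(F(x))-x)^2}{\mathbb E\,(F^{-1}_n(F(x))-x)^2}=\rho(p).$$

*2) In $L^1$, hence in expectation and in probability,*
$$n^{2/3}\int_{F(0)}^{F(1)}\big(G_{n,p}^{-1}-F^{-1}\big)^2\longrightarrow\rho(p)\,r\int_0^1\Big(\frac{\sigma^2}{g}\Big)^{2/3}f^{-1/3},$$
$$n^{2/3}\int_0^1\big(\tilde G_{n,p}-F\big)^2\longrightarrow\rho(p)\,r\int_0^1\Big(\frac{\sigma^2f}{g}\Big)^{2/3}.$$
*The same limits, with $1$ in place of $\rho(p)$, hold for $F_n^{-1}$ and $F_n$. The second limit also holds for $G_{n,p}$ if both integrals are restricted to a compact subinterval of $]0,1[$.*

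*3) The function $\rho$ has its unique minimum at $p=\frac12$, and*
$$\frac35<\rho\Big(\frac12\Big)\le\frac{89}{135}<\frac23,\qquad \rho(0)=\rho(1)=1+\frac\kappa{27}>1.$$

The trapezoidal rule in (2) gives $\kappa\approx1.65$, so that $\rho(\frac12)\approx0.643$ and $\rho(0)\approx1.06$. These numerical values are not used in the proofs. The ratio of sample sizes giving equal MISE is $\rho(\frac12)^{-3/2}\approx1.94$, and part 3 shows that it exceeds $1.86$. For current status data with lifetimes supported on $[0,1]$, the first limit in part 2 concerns the quantile function on its whole domain.

The proof rests on the moments of two consecutive steps of $\Gamma$. Let $H,H'$ be their lengths and $V$ the height of the jump between them. Let $m,m'$ be the values of $\Gamma(t)-t$ at their midpoints, so that
$$V=m'-m+\tfrac12(H+H').\tag{3}$$
For a function $\phi$ of these variables, $\langle\phi\rangle$ denotes the expected sum of $\phi$ over the pairs whose first step has its level in $[0,1]$. We put $\nu=\langle1\rangle$, and $\mathbb E^0\phi=\langle\phi\rangle/\nu$ is the expectation for a typical pair.

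**Proposition 2.5.** *We have $\nu=2r$. Under $\mathbb E^0$, the pairs $(m,H)$, $(-m,H)$ and $(m',H')$ have the same law, and $(m,H,m',H')$ has the law of $(-m',H',-m,H)$. All moments are finite, and*
$$\mathbb E^0H^3=2,\qquad \mathbb E^0Hm^2=\frac13,\qquad \mathbb E^0V^3=\kappa,$$
$$\mathbb E^0HH'^2=\frac23,\qquad \mathbb E^0mH'^2=\frac13,\qquad \mathbb E^0Hm'^2=\frac49,$$
$$\mathbb E^0Hmm'=\frac{5-\kappa}{18},\qquad \mathbb E^0mHH'=\frac{4-2\kappa}9.$$

The relation $\nu=2r$ is Lemma 2.4 of Groeneboom (2011). The proposition and the next lemma are proved in the appendix.

**Lemma 2.6.** $\frac65\le\kappa\le\frac{11}4$.

*Proof of Theorem 2.4.* Put $\theta=p-\frac12$. At two consecutive nodes, $\Gamma_p(t)-t$ takes the values $\xi=m-\theta H$ and $\xi'=m'-\theta H'$. The horizontal distance between these nodes is $L=\frac12(H+H')+\theta(H'-H)$, and their vertical distance is $V$.

The law of the graph of $\Gamma$ is invariant under translations along the diagonal. Integrating the squared error along one segment, Campbell's formula gives
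$$\mathbb E\,\Gamma_p(0)^2=\tfrac13\big\langle L(\xi^2+\xi\xi'+\xi'^2)\big\rangle,\qquad \mathbb E\,\Gamma_p^{-1}(0)^2=\tfrac13\big\langle V(\xi^2+\xi\xi'+\xi'^2)\big\rangle.$$
Since $V-L=\xi'-\xi$, the difference of these quantities is $\frac13\langle\xi'^3-\xi^3\rangle=0$. By the symmetry in Proposition 2.5, the odd powers of $\theta$ cancel. Using $\nu=2r$, we obtain
$$\begin{aligned}\frac{\mathbb E\,\Gamma_p(0)^2}{r}&=\frac23\,\mathbb E^0H(m^2+mm'+m'^2)\\&\quad+\frac{2\theta^2}3\,\mathbb E^0\big[H(H^2+HH'+H'^2)+2m(H-H')(2H+H')\big]\\&=\frac23\Big(\frac13+\frac{5-\kappa}{18}+\frac49\Big)+\frac{2\theta^2}3\Big(\frac{10}3+\frac{4\kappa-14}9\Big)=\rho(p).\end{aligned}$$

By Proposition 2.2(a), the moments converge in Proposition 2.3. This gives part 1.

For part 2, the means of $n^{2/3}e_n^2(x)$ converge at regular points, and their covariances at distinct regular points tend to $0$. Means and covariances are uniformly bounded on $[\delta_n,1-\delta_n]$. By dominated convergence, the integral over this interval converges in $L^2$ to the stated constant; for the inverses, one first substitutes $s=F(x)$. The same argument applies on a fixed compact subinterval, and Proposition 2.2(b) handles the ends.

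Part 3 follows from Lemma 2.6. □

## 3. Discussion

The gain comes at a different order than for the sample quantile function because of the size of the steps. Sample quantiles have jumps of order $n^{-1}$ and errors of order $n^{-1/2}$, whereas both are of order $n^{-1/3}$ for isotonic estimators. Proposition 2.5 makes this precise:
$$r=\langle Hm^2\rangle+\tfrac1{12}\langle H^3\rangle=\tfrac23r+\tfrac13r.$$
Exactly one third of the isotonic risk is therefore due to the flatness of the steps. An oracle that tilted each step about its midpoint, using the true slope of $F$, would reach the ratio $\frac23$ in the limit model. The midpoint polygon does better without knowing this slope.

The proofs use only that each node lies in the closure of its step and, for steps of length $\mathcal O(n^{-1/3})$, within $o(n^{-1/3})$ of $c_k$. By (A2), the results for $p=\frac12$ thus remain true when the node is the mean of the design points of the step, as in Oron and Flournoy (2017).

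The theorem concerns a fixed function $F$ with a continuous positive derivative. We claim no improvement when $F$ has jumps or flat parts, and Oron and Flournoy (2017) do report losses for staircase-shaped curves. Nor do we claim that the midpoint polygon is optimal outside the family of Definition 2.1. We expect the same constant for monotone density and hazard estimators at interior points, since they share the limit process, but Lemma A.2 below would have to be proved in those models.

## Appendix

The letters $c$ and $C$ denote positive constants that do not depend on $n$.

**Proof of Proposition 2.2.** We first show that, for some $z_0>0$, all large $n$ and $n^{-1/3}\le z\le z_0$,
$$\mathbb P\big(|F_n(x_i)-F(x_i)|>z\big)\le2\exp\big(-cz^2\min(nz,\,i,\,n+1-i)\big).\tag{4}$$

Let $s=F(x_i)+z$, $d=\min(\lceil c'nz\rceil,n+1-i)$ and $j=i+d-1$. For $c'$ small, (A1) and (A2) give $F(x_j)\le s-z/2$. Hence $\mathbb E\,\psi(Y_l,s)\le-cz$ for all $l\le j$. By (A3), $\mathbb E\,e^{\lambda\psi(Y_l,s)}\le e^{-cz^2}$ for these $l$ when $\lambda$ is a small multiple of $z$.

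If $F_n(x_i)>s$, then $I(s)<i$, so that $\sum_{l=j-k+1}^j\psi(Y_l,s)>0$ for some $k\ge d$. By the maximal inequality for positive supermartingales, this has probability at most $e^{-cdz^2}$. The lower deviation is treated in the same way with forward sums, and (4) follows.

We also note that all the $s_k$ lie in $[\min Y_i,\max Y_i]$, and that
$$\mathbb E\max_i|Y_i|^j=\mathcal O(\log^jn).\tag{5}$$

(a) Let $x\in[\delta_n,1-\delta_n]$ and $Cn^{-1/3}\le z\le\delta_n/3$. By (4), outside an event of probability $Ce^{-cnz^3}$, we have $|F_n-F|<\frac z2\min f$ at the five points $x$, $x\pm z$, $x\pm2z$. The values of $F_n$ at these points are then distinct, and $F_n(x-z)<F(x)<F_n(x+z)$.

It follows that $G_{n,p}(x)\in[F_n(x-z),F_n(x+z)]$. It also follows that the two steps with levels $s_k\le F(x)<s_{k+1}$ lie in $[x-2z,x+2z]$. Moreover, $\tilde G_{n,p}$ always lies between $G_{n,p}$ and $F_n$, because $F_n$ lies between the two averages of Definition 2.1. All five errors are therefore at most $Cz$ in absolute value.

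We integrate this tail bound up to $z=\delta_n/3$. The remaining event has probability at most $Ce^{-cn^{1/4}}$ and is handled by (5) and the Cauchy–Schwarz inequality.

(b) The two ends are symmetric, so we treat $[0,\delta_n]$. For the inverses, monotonicity gives $|e_n(x)|\le\delta_n+|e_n(\delta_n)|$ there. Their contribution is $\mathcal O(\delta_n^3)=o(n^{-2/3})$.

For $i\le n/2$, we have $\mathbb E(F_n(x_i)-F(x_i))^2\le C(n^{-2/3}+i^{-1}\log^4n)$. This follows from (5) if $i\le\log^2n$, and from (4) and (5) otherwise. By (A2),
$$\mathbb E\int_0^{\delta_n}(F_n-F)^2=\mathcal O\big(\delta_nn^{-2/3}+n^{-1}\log^6n\big).$$
Finally, $\frac1x\int_0^xF_n\le\tilde G_{n,p}(x)\le\tilde G_{n,p}(\delta_n)$ for $x\le\delta_n$, so that
$$|\tilde G_{n,p}(x)-F(x)|\le\frac1x\int_0^x|F_n-F|+|\tilde G_{n,p}(\delta_n)-F(\delta_n)|+C\delta_n.$$
Hardy's inequality and part (a) conclude the proof. □

The next two lemmas exclude short steps. Consider a walk $S_0,\dots,S_M$ with independent increments and last minimiser $I$. For $i<j$, let $E_{ij}(R)$ be the event that the last minimiser over $[0,i]$ exceeds $i-R$ and the last minimiser over $[j,M]$ is less than $j+R$. Then
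$$E_{ij}(R)\text{ depends only on the increments outside }]i,j],\text{ and implies }i-R<I<j+R.\tag{6}$$

**Lemma A.1.** *Suppose that every sum of $d$ consecutive increments falls in any given interval of length $y\ge1$ with probability at most $C_0y/\sqrt d$. Then, for integers $h\ge2$ and for $y\ge1$,*
$$\mathbb P\big(S_k\le S_I+y\text{ for some }k\text{ with }|k-I|\ge h\big)\le \frac{CC_0\,y}{\sqrt h},$$
*where $C$ is an absolute constant.*

*Proof.* Suppose that such a $k$ exists to the right of $I$. Let $I'$ be the last minimiser over $[I+h,M]$, and let $d$ be the power of $2$ with $2d\le|I'-I|<4d$. Let $j$ be the largest multiple of $d$ not exceeding $I'$, and put $i=j-d$. Then $I\le i$, and the last minimiser over $[j,M]$ lies in $[j,I']$. Thus $E_{ij}(4d)$ holds, and the minima over $[0,i]$ and $[j,M]$ differ by at most $y$.

If $k$ is to the left of $I$, let $I'$ be the last minimiser over $[0,I-h]$ and define $d$ as before. Take for $i$ the smallest multiple of $d$ with $i\ge I'$, and put $j=i+d$. Then $j\le I$, the last minimiser over $[0,i]$ lies in $[I',i]$, and the same conclusion holds.

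Given the increments outside $]i,j]$, the difference of the two minima equals $S_j-S_i$ plus a constant. The probability in the lemma is therefore at most
$$\sum_{d}\frac{2C_0y}{\sqrt d}\sum_{i}\mathbb P\big(E_{i,i+d}(4d)\big),$$
where $d>h/4$ runs over the powers of $2$ and $i$ over the multiples of $d$. By (6), at most nine events in the inner sum occur together. That sum is thus at most $9$, and the lemma follows. □

Fix a regular point $x$, and let $i_0$ be the last index with $x_{i_0}\le x$. Set
$$N=ng(x)b_n(x),\qquad s(a)=F(x)+af(x)b_n(x),\qquad U_n(a)=\frac{I(s(a))-i_0}N.$$
Here $N$ is of order $n^{2/3}$. By (4), $U_n(a)$ is bounded in probability for each $a$.

**Lemma A.2.** *For fixed $A>0$ and $a\in[-A,A]$,*
$$\lim_{\delta\to0}\limsup_{n\to\infty}\mathbb P\big(0<|U_n(a')-U_n(a)|\le\delta\text{ for some }a'\in[-A,A]\big)=0.$$

*Proof.* Write $s=s(a)$, $S_k=S_k(s)$, $I=I(s)$ and $\varepsilon=2Af(x)b_n(x)=\mathcal O(N^{-1/2})$. We restrict the walk to the indices with $x_k$ in a small fixed neighbourhood of $x$. With probability tending to $1$, this changes none of the $I(s(a'))$. The increments then have variances bounded below and third moments bounded above. By the Berry–Esseen inequality, Lemma A.1 applies.

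Put $\Delta_l=\psi(Y_l,s-\varepsilon)-\psi(Y_l,s+\varepsilon)\ge0$ and $\Lambda(d)=C(dN^{-1/2}+d^{1/4})$, with $C$ large. With probability tending to $1$,
$$\sum_{i<l\le j}\Delta_l\le\Lambda(j-i)\quad\text{for all }i<j.\tag{7}$$
This is clear in case (M), where $\Delta_l=2\varepsilon$. In case (Q), the $\Delta_l$ are independent Bernoulli variables, and a sum of $d$ of them reaches $k$ with probability at most $(C'dN^{-1/2}/k)^k$. Take $k=5$ when $d\le N^{1/10}$ and $k=\lceil\Lambda(d)\rceil$ otherwise. The bounds are $\mathcal O(N^{-2})$ and $2^{-N^{1/40}}$ respectively. Since $n=\mathcal O(N^{3/2})$, a union bound gives (7).

Assume (7), and suppose that $I'=I(s(a'))$ satisfies $0<|I'-I|\le\delta N$. Since $I'$ is a minimiser at the level $s(a')$,
$$S_{I'}\le S_I+\Lambda(|I'-I|).\tag{8}$$
Fix a power of two $h\ge2$. Applying Lemma A.1 to each dyadic range of $|I'-I|$, we see that the case $|I'-I|\ge h$ has probability at most
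$$C\sum_{h\le2^k\le\delta N}\frac{\Lambda(2^{k+1})}{2^{k/2}}\le C\big(\sqrt\delta+h^{-1/4}\big).\tag{9}$$

Now suppose that $|I'-I|<h$, and let $i<j$ be the indices $I,I'$ in increasing order. They are the last minimisers at two levels in $[s-\varepsilon,s+\varepsilon]$, the smaller level giving $i$. Hence the following event holds:
$$C_{ij}=\Big\{\sum_{i<l\le j}\psi(Y_l,s-\varepsilon)>0\ge\sum_{i<l\le j}\psi(Y_l,s+\varepsilon)\Big\}.$$
By (8), the minima over $[0,i]$ and $[j,M]$ are both at most $S_I+\Lambda(h)$. By Lemma A.1, $E_{ij}(R)$ then also holds, outside one event of probability at most $C\Lambda(h)/\sqrt R$.

By (6), $C_{ij}$ and $E_{ij}(R)$ are independent for fixed $i,j$, and at most $h(h+2R)$ of the events $E_{ij}(R)$ with $j-i<h$ occur together. The present case therefore has probability at most
$$\frac{C\Lambda(h)}{\sqrt R}+h(h+2R)\max_{0<j-i<h}\mathbb P(C_{ij}).\tag{10}$$

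The maximum in (10) tends to $0$. In case (Q), $C_{ij}$ requires some $Y_l$ of the block to lie within $\varepsilon$ of $s$. In case (M), it requires the mean of the block to lie within $\varepsilon$ of $s$. For integer responses this is impossible when $n$ is large, since $F(x)$ is irrational. For atomless responses it has vanishing probability, because a weakly compact family of atomless laws gives uniformly small mass to short intervals.

In (9) and (10), we let successively $n\to\infty$, $R\to\infty$, $\delta\to0$ and $h\to\infty$. □

**Proof of Proposition 2.3.** We first check that, almost surely, no function $Z(\cdot,a)$ has three minimisers. Take disjoint compact intervals $T_1<T_2<T_3$ with rational ends. There is exactly one $a$ for which the minima over $T_1$ and $T_2$ coincide, and it depends only on the increments of $W$ to the left of $\max T_2$. For this $a$, the difference of the minima over $T_3$ and $T_2$ is the increment of $W$ across the gap between them, plus an independent variable. It is almost surely nonzero. Consequently, for every $a$, the only minimisers are $U(a-)$ and $U(a)$.

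Let $\varsigma^2=\sigma^2(x)$ in case (M) and $\varsigma^2=\alpha(1-\alpha)$ in case (Q). Put
$$Z_n(t,a)=\frac{S_{i_0+\lfloor Nt\rfloor}(s(a))-S_{i_0}(s(a))}{\varsigma\sqrt N}.$$
By (A2), locally uniformly in $t$,
$$\frac{x_{i_0+\lfloor Nt\rfloor}-x}{b_n(x)}\longrightarrow t.\tag{11}$$
Since $\sqrt Nf(x)b_n(x)=\sigma(x)$, the mean of $Z_n(t,a)$ tends locally uniformly to $t^2/2-at$. By the invariance principle for triangular arrays, the centered process converges to $W$. This limit is the same for all $a$, by Kolmogorov's inequality and the fact that $\operatorname{Var}\big(\psi(Y_i,s(a))-\psi(Y_i,s(0))\big)\to0$ uniformly in $i$.

The argmin theorem (Kim and Pollard, 1990) now gives the joint convergence in law of $(Z_n(\cdot,a),U_n(a))_{a\in\mathbb Q}$ to $(Z(\cdot,a),U(a))_{a\in\mathbb Q}$. By Skorokhod's representation, we may assume that it is almost sure. The values at real $a$ are determined by right-continuity. As $Z_n(t,a)$ is monotone in $a$, we get $Z_n\to Z$ locally uniformly in $(t,a)$.

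Fix an integer $A$. On $[-A,A]$, the process $U$ takes finitely many values $w_j=U(a_j)$, with $a_j$ rational, and it does not jump at $\pm A$. If $a'_n\to a$ in $[-A,A]$, then $U_n(a'_n)$ is bounded and its limit points minimise $Z(\cdot,a)$. Hence all the values of $U_n$ on $[-A,A]$ lie within $o(1)$ of the set $\{w_j\}$.

With probability as close to $1$ as we wish, the $a_j$ can be chosen in a fixed finite set. Lemma A.2 then shows that, with probability tending to $1$, the only value of $U_n$ on $[-A,A]$ near $w_j$ is $U_n(a_j)$. On this event, $U_n$ and $U$ have the same number of jumps in $[-A,A]$. The positions and the end values of these jumps converge, because $U_n\to U$ on the rationals.

For $A$ large, these finitely many steps determine $\Gamma(0)$, $\Gamma_p(0)$, $U(0)$ and $\Gamma_p^{-1}(0)$ with probability close to $1$. They do so continuously, since $0$ is almost surely neither a level nor an end of a step. With (11), this proves the convergence for four of the errors.

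By Proposition 2.2, the two averages in Definition 2.1 converge in probability to $\frac1x\int_0^xF<F(x)$ and $\frac1{1-x}\int_x^1F>F(x)$. Thus $\tilde G_{n,p}(x)=G_{n,p}(x)$ with probability tending to $1$.

Finally, at two distinct points, the processes $Z_n$ restricted to compact sets use disjoint observations when $n$ is large. The argument then applies jointly, with two independent Brownian motions. □

For the remaining proofs, write $\hat\phi(\lambda)=\int e^{-\lambda v}\phi(v)\,\mathrm dv$, and put $\mathsf A(\lambda)=\mathrm{Ai}(2^{1/3}\lambda)$ and $\ell=\mathsf A'/\mathsf A$. Then $\mathsf A''=2\lambda\mathsf A$ and $\ell'=2\lambda-\ell^2$.

We use the following result of Groeneboom (1989). It is stated in Groeneboom (2011, Theorems 2.1, 2.2(iii), 2.4 and Lemma 2.1(i)) for the process $2^{-2/3}U(2^{2/3}a)$, and we have only changed the scale.

**Theorem A.3 (Groeneboom).** *The process $a-U(a)$ is stationary and Markov. It increases at unit speed and jumps from $v$ to $v-H$ at rate $K(H)J(v-H)/J(v)\,\mathrm dH$. Its marginal density is $J(v)J(-v)$. Here $J$ is positive, $\hat J$ is a constant multiple of $1/\mathsf A$, and*
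$$K(H)=H\sum_{j\ge1}e^{2^{-1/3}\omega_jH}\quad(H>0),\qquad \hat K=\ell^2-2\lambda,$$
*where the $\omega_j<0$ are the zeros of $\mathrm{Ai}$.*

Since $1/\mathsf A$ is analytic and rapidly decreasing in a strip around the imaginary axis, $J$ is a Schwartz function. The function $K$ is integrable and has moments of all orders. Hence the functions
$$B_j(v)=\int_0^\infty H^jK(H)J(v-H)\,\mathrm dH$$
are positive Schwartz functions. This justifies all the integrations by parts below.

**Proof of Proposition 2.5.** *1) Three identities.* Let $\mathcal D\phi=\frac12v^2\phi-\phi'$. We claim that
$$B_0=\mathcal DJ,\qquad B_1=\tfrac23(vB_0+J),\qquad B_2=\mathcal DB_0.\tag{12}$$
They come from the Riccati equation for $\ell$, which Menon and Srinivasan (2010) use in a similar way to verify a kinetic equation.

Put $k=\hat K=-\ell'$. Then
$$\hat J'=-\ell\hat J,\qquad \hat J''=2(k+\lambda)\hat J,\qquad k'=-2\ell k-2,\qquad k''=2k^2-2\ell k'.$$
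Also $\widehat{\mathcal D\phi}=\frac12\hat\phi''-\lambda\hat\phi$ and $\hat B_j=(-1)^jk^{(j)}\hat J$. The three identities follow, in order, from
$$\widehat{\mathcal DJ}=k\hat J,\qquad -(k\hat J)'+\hat J=3(\ell k+1)\hat J=-\tfrac32k'\hat J,\qquad \widehat{\mathcal DB_0}=\big(\tfrac12k''-\ell k'+k^2\big)\hat J=k''\hat J.$$

*2) The law of two steps.* Let $u=m-H/2$ and $v=m'+H'/2$. These are the values of $a-U(a)$ just after one jump and just before the next, and $V=v-u$. By (12), the total jump rate at $v$ is $B_0/J=\frac12v^2-J'/J$. The probability of moving from $u$ to $v$ without a jump is thus $e^{-(v^3-u^3)/6}J(v)/J(u)$. By Theorem A.3, $\langle\cdot\rangle$ is integration against the density
$$J(-u-H)\,K(H)\,e^{-(v^3-u^3)/6}\,K(H')\,J(v-H'),\qquad u<v,\quad H,H'>0.\tag{13}$$
This density has all its moments and is invariant under $(H,u,v,H')\mapsto(H',-v,-u,H)$. Each of $(m,H)$ and $(m',H')$ has the marginal density $J(-m-\frac H2)K(H)J(m-\frac H2)$, which is even in $m$. This proves the stated symmetries.

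Introduce the symmetric bilinear forms
$$(\phi,\chi)=\int\phi(-v)\chi(v)\,\mathrm dv,\qquad[\phi,\chi]=\iint_{u<v}\phi(-u)\,e^{-(v^3-u^3)/6}\chi(v)\,\mathrm du\,\mathrm dv.$$
We shall use the rules
$$[\phi,\mathcal D\chi]=(\phi,\chi),\qquad(\mathcal D\phi,\chi)=(\phi,\mathcal D\chi),\qquad(v\phi,\chi)=-(\phi,v\chi),$$
$$v^j\mathcal D\phi=\mathcal D(v^j\phi)+jv^{j-1}\phi.$$
In particular, $(\phi,v\phi)=0$. By definition, $(J,J)=1$, $(J,v^2J)=r$ and $(J,B_0)=\nu$.

*3) Moments of one step.* We have $\langle v^iH'^j\rangle=(J,v^iB_j)$. The rules give
$$(J,v^3B_0)=(B_0,v^3J)+3r=-(J,v^3B_0)+3r,$$
so that $\langle v^3\rangle=\frac32r$. By (12), $\langle v^2H'\rangle=\frac23(\frac32r+r)=\frac53r$. Substituting $v=m'+H'/2$ and dropping the odd powers of $m'$, these two relations read
$$\langle Hm^2\rangle+\tfrac1{12}\langle H^3\rangle=r,\qquad\langle Hm^2\rangle+\tfrac14\langle H^3\rangle=\tfrac53r.$$
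Hence $\langle Hm^2\rangle=\frac23r$ and $\langle H^3\rangle=4r$; the latter is a form of the energy balance of Burgers turbulence. Moreover,
$$2r=\langle vH'^2\rangle=(J,v\mathcal DB_0)=(B_0,vB_0)+(J,B_0)=\nu.$$

*4) The constant $\kappa$.* Put $\tau=[J,vJ]$. Integrating by parts in $u$ and in $v$ with $B_0=\mathcal DJ$, and then using the symmetry $(u,v)\mapsto(-v,-u)$, we find
$$\langle V^3\rangle=6\iint_{u<v}(v-u)J(-u)e^{-(v^3-u^3)/6}J(v)\,\mathrm du\,\mathrm dv=12\tau.$$

Let $w(u)=\int_u^\infty e^{-(v^3-u^3)/6}vJ(v)\,\mathrm dv$, so that $\tau=(J,w)$ and $\mathcal Dw=vJ$. Since $v^3-u^3\ge(v-u)^3/4$ for $v>u$, the function $w$ is rapidly decreasing. The differential equation then shows that it is a Schwartz function.

On the imaginary axis, $\hat w''-2\lambda\hat w=2\ell\hat J$. As $\hat J$ is proportional to $1/\mathsf A$, this means that $\big((\hat J\hat w)'/\hat J^2\big)'=2\ell$. Thus
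$$(\hat J\hat w)'=2(\log\mathsf A-\beta)\hat J^2.$$
The left side integrates to $0$, so that $\beta=\int\hat J^2\log\mathsf A\,\mathrm d\lambda\big/\int\hat J^2\,\mathrm d\lambda$. Fourier inversion and an integration by parts give
$$\tau=\frac1{2\pi\mathrm i}\int\hat J\hat w\,\mathrm d\lambda=-\frac2{2\pi\mathrm i}\int\lambda(\log\mathsf A-\beta)\hat J^2\,\mathrm d\lambda.$$
On the other hand, $\frac1{2\pi\mathrm i}\int\lambda\hat J^2\,\mathrm d\lambda=(J,J')=\frac r2-\nu=-\frac32r$. Comparing with (2), we obtain $\tau=\kappa r/6$, that is, $\mathbb E^0V^3=\kappa$.

*5) Mixed moments.* For a polynomial $P(m,H)$, let
$$\Phi_P(v)=\int_0^\infty P\big(v-\tfrac H2,H\big)K(H)J(v-H)\,\mathrm dH.$$
By (13), $\langle P(-m,H)\,Q(m',H')\rangle=[\Phi_P,\Phi_Q]$. From (12),
$$\Phi_H=\tfrac23vB_0+\tfrac23J=\tfrac23\mathcal D(vJ)+\tfrac43J,\qquad \Phi_m=\tfrac23vB_0-\tfrac13J=\tfrac23\mathcal D(vJ)+\tfrac13J,$$
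$$\Phi_{H^2}=\mathcal DB_0,\qquad\Phi_{m^2}=\mathcal D\big(\tfrac13v^2J+\tfrac14B_0\big),\qquad\Phi_{mH}=\mathcal D\big(\tfrac23v^2J-\tfrac12B_0\big)+2vJ.$$
Using $(vB_0,v^2J)=\frac32r$, $(vB_0,B_0)=0$ and $(vJ,vJ)=-r$, we get the following values.

| $\Phi$ | $(\Phi,v^2J)$ | $(\Phi,B_0)$ | $[\Phi,vJ]$ |
|---|---|---|---|
| $\Phi_H$ | $5r/3$ | $4r/3$ | $(4\tau-2r)/3$ |
| $\Phi_m$ | $2r/3$ | $-2r/3$ | $(\tau-2r)/3$ |

Therefore
$$\langle HH'^2\rangle=\tfrac43r,\qquad\langle mH'^2\rangle=\tfrac23r,\qquad\langle Hm'^2\rangle=\tfrac89r,$$
$$\langle Hm'H'\rangle=\tfrac83\tau-\tfrac89r,\qquad\langle mm'H'\rangle=\tfrac59r-\tfrac23\tau.$$
By symmetry, $\langle mHH'\rangle=-\langle Hm'H'\rangle$ and $\langle Hmm'\rangle=\langle mm'H'\rangle$. It remains to substitute $\tau=\kappa r/6$ and to divide by $\nu=2r$. □

**Proof of Lemma 2.6.** Expanding with (3) and using Proposition 2.5, we obtain
$$\mathbb E^0VH^2=-\frac13+1+\frac13=1,\qquad \mathbb E^0VHH'=-\frac{2(4-2\kappa)}9+\frac23=\frac{4\kappa-2}9,$$
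$$\mathbb E^0V^2H=\frac{2+\kappa}9+\frac{4\kappa-11}9+1=\frac{5\kappa}9.$$
The upper bound follows from
$$0\le\mathbb E^0V(H-H')^2=\frac{22-8\kappa}9.$$

For the lower bound, (13) shows that the conditional density of $v$ given $(H,u)$ is proportional to $e^{-v^3/6}B_0(v)$ on $]u,\infty[$. By (12), the derivative of this function is $-e^{-v^3/6}B_2(v)<0$. Conditionally on $(H,u)$, the variable $V$ thus has a decreasing density on $]0,\infty[$, and its law is a mixture of uniform laws on intervals $[0,z]$.

If $\mu$ denotes the conditional mean of $V$, its conditional second moment is then at least $\frac43\mu^2$. By the Cauchy–Schwarz inequality,
$$1=\big(\mathbb E^0H^2\mu\big)^2\le\mathbb E^0H^3\cdot\mathbb E^0H\mu^2\le2\cdot\frac34\cdot\frac{5\kappa}9=\frac{5\kappa}6.\qquad\square$$
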